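\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Sp}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\mubar}{\bar\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\T}{^{\mathsf T}}

\begin{document}

\title[Two-sample rates for Fr\'echet means and the hemisphere threshold]{Minimax Rates for Comparing Fr\'echet Means of Sub-Gaussian Laws on Spheres and the Hemisphere Threshold}
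\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tests for equality of two Fr\'echet means on $\Sp^m$ are usually justified through the inverse Hessian of the Fr\'echet function, which can be arbitrarily large under finite sample smeariness and in high dimension. We ask what can be detected when nothing is assumed about this Hessian. We consider two samples of size $n\ge Cm$ from sub-Gaussian laws with arbitrary invertible second moment matrices, each supported within distance $R_*<\pi$ of its Fr\'echet means. An alternative is measured by the $\chi^2$-distance of the smallest bounded reweighting that produces a common mean.

If $R_*\le\pi/2$, the minimax separation rate is $m^{1/4}/\sqrt n$, as in Euclidean space, however large the modulation. If $R_*>\pi/2$, the rate is still $m^{1/4}/\sqrt n$ for $n\le m^{5/2}$, although smeary and non-unique means are allowed. However, for every $R_*>\pi/2$, every large $m$ and all sufficiently large $n$, the rate is $\sqrt{m/n}$. The hemisphere is therefore the exact support threshold for the Euclidean rate to hold at all sample sizes $n\ge Cm$.

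The Euclidean rate is attained by a Hotelling-type statistic in which the scalar part of each Hessian is profiled out instead of estimated. All rates hold up to constants that depend on $R_*$, the sub-Gaussian constant and the error level.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Fr\'echet means and two-sample tests}

Let $X$ have law $\mu$ on the unit sphere $\Sp^m\subset\R^{m+1}$, $m\ge2$, with geodesic distance $d$. The minimizers of
\[
F_\mu(p):=\E[d^2(p,X)],\qquad p\in\Sp^m,
\]
are the Fr\'echet means of $\mu$. We observe independent i.i.d.\ samples of size $n$ from $\mu_1$ and from $\mu_2$, and we wish to test
\[
H_0:\quad \mu_1\text{ and }\mu_2\text{ have a common Fr\'echet mean.}
\]

The usual approach rests on the central limit theorem of \citet{BP05}. Suppose that the mean $\mubar$ is unique and that the Hessian $H$ of $F_\mu$ at $\mubar$ is invertible. Under regularity conditions, the sample mean then has asymptotic covariance $\Gamma/n$, where $\Gamma=4H^{-1}\Sigma H^{-1}$ and $\Sigma=\operatorname{Cov}(\log_{\mubar}X)$. The ratio $\tr\Gamma/\tr\Sigma$ is the \emph{asymptotic modulation}. On spheres it typically exceeds one and can be arbitrarily large, a phenomenon known as \emph{finite sample smeariness} \citep{HEH20,EHH21}. When $H$ is singular the mean may be \emph{smeary}, and the rate $n^{-1/2}$ is lost \citep{EH19,E22}.

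Two corrections are available: the bootstrap test of \citet{HEH20}, and the Hotelling test of \citet{Pal26a}, which inserts an explicit estimator of $H$. Both are justified for fixed laws, in fixed dimension, with invertible Hessians. However, \citet{Pal26a} also proves that the modulation increases with $m$ along natural rotationally symmetric families, and tends to infinity when their support is a hemisphere. The regime in which a correction is most needed thus lies outside the theory that supports it. This leads to the question studied here: \emph{how small a difference can be detected, as a function of $m$ and $n$, by a test that keeps its level whatever the modulation?}

\subsection{Sub-Gaussian laws and separation from the null hypothesis}

\begin{definition}[\textbf{The model}]\label{def:model}
For $R_*\in(0,\pi)$ and $K>0$, let $\cP=\cP_m(R_*,K)$ be the set of laws $\mu$ on $\Sp^m$ with the following properties.
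\begin{itemize}
\item[(i)] $\operatorname{supp}\mu\subset\overline B(\mubar;R_*)$ for every Fr\'echet mean $\mubar$ of $\mu$.
\item[(ii)] The matrix $S:=\E[XX\T]$ is invertible, and
\[
\E\exp\Bigl(\frac{\ip vX^2}{K^2\,v\T Sv}\Bigr)\le2\qquad\text{for all }v\in\R^{m+1}\setminus\{0\}.
\]
\end{itemize}
\end{definition}

Condition (i) is cut-locus avoidance, and (ii) is the usual sub-Gaussian condition of high-dimensional statistics. We assume no density, no symmetry, no lower bound on the eigenvalues of $S$ or $H$, and no uniqueness of the mean. For example, the uniform law on a hemisphere belongs to $\cP_m(\pi/2,K)$ with an absolute constant $K$, because $|\ip vX|$ is distributed as under the uniform law on $\Sp^m$. The von Mises--Fisher and Watson laws truncated to the hemisphere about their axis also belong to it, with $K$ depending only on the concentration parameter.

The geodesic distance between the means cannot measure detectability over $\cP$, since a tiny change of a law may move its mean a long way; compare \citet{HEH24}. We measure instead how much the laws must be changed for $H_0$ to hold.

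\begin{definition}[\textbf{Separation and minimax rate}]\label{def:sep}
For $p\in\Sp^m$, set
\[
\rho(\mu,p):=\inf\bigl\{\|f-1\|_{L^2(\mu)}:\ 0\le f\le2,\ \textstyle\int f\,d\mu=1,\ p\text{ is a Fr\'echet mean of }f\mu\bigr\},
\]
with $\inf\emptyset=\infty$, and
\[
\rho(\mu_1,\mu_2):=\inf_{p\in\Sp^m}\bigl(\rho(\mu_1,p)^2+\rho(\mu_2,p)^2\bigr)^{1/2}.
\]
Fix $\alpha\in(0,1/2)$. A test \emph{has resolution $r$} on a class of laws if, for all $\mu_1,\mu_2$ in the class, it rejects with probability at most $\alpha$ when $H_0$ holds, and with probability at least $1-\alpha$ when $\rho(\mu_1,\mu_2)\ge r$. The \emph{minimax separation rate} $\rho^*_{m,n}$ is the infimum of the resolutions of all tests on $\cP$.
\end{definition}

By compactness, $\rho(\mu_1,\mu_2)=0$ exactly when $H_0$ holds. If $n\rho(\mu_1,\mu_2)^2$ is small, the data cannot be distinguished from data satisfying $H_0$. For orientation, linearizing the dependence of the means on $f$ turns $n\rho(\mu_1,\mu_2)^2$ into
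\[
n\,(\mubar_1-\mubar_2)\T(\Gamma_1+\Gamma_2)^{-1}(\mubar_1-\mubar_2),
\]
the noncentrality of the Hessian-corrected Hotelling test. We shall not use this linearization. Remark~\ref{rem:geodesic} gives a rigorous comparison with geodesic distance.

\subsection{Two benchmarks and earlier work}

In Euclidean space, a difference of means is detectable at Mahalanobis distance $m^{1/4}/\sqrt n$, well below the estimation error $\sqrt{m/n}$ \citep{Ba02,IS03}. The gain relies on the null hypothesis being a linear subspace. For nonlinear null hypotheses the rate depends on their geometry, and can be close to $\sqrt{m/n}$ \citep{BCG18}. For Fr\'echet means, the unknown common mean is a weakly identified nuisance parameter of dimension $m$, and a nearly singular Hessian can make the null hypothesis strongly curved on the scale of the noise; see \citet{AM16} for this viewpoint in econometrics. The safe procedure is to intersect two confidence sets, and it works at the scale $\sqrt{m/n}$.

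For a single sample, \citet{PV17} show that the Watson test for a spherical location remains valid under weak signals, whereas the Wald test does not. \citet{Mi26} develops inference for Fr\'echet mean sets, \citet{Dai22} constructs tests for fixed concentrated laws on the Hilbert sphere, and \citet{Pal26c} studies corrected Wald tests with a moving base point. Variance inequalities and risk bounds under an upper curvature bound, with constants depending on the size of the support, are given by \citet{Sc26} and \citet{BBS26}. Support thresholds for smeariness itself are determined in \citet{Pal26b}. We know of no earlier result on the dimension dependence of the two-sample problem without a lower bound on the Hessian.

\subsection{Main results and contribution}

Both benchmarks occur, and the hemisphere separates them.

\begin{theorem}[\textbf{Minimax rates and the hemisphere threshold}]\label{thm:main}
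There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$, $R_*\in(0,\pi)$ and $\alpha\in(0,1/2)$. There are $c,C>0$, depending only on $K$, $R_*$ and $\alpha$, such that the following hold for all $m\ge2$ and $n\ge Cm$.
\begin{enumerate}
\item If $R_*\le\pi/2$, then
\begin{equation}\label{eq:euclid}
c\,\frac{m^{1/4}}{\sqrt n}\le\rho^*_{m,n}\le C\,\frac{m^{1/4}}{\sqrt n}.
\end{equation}
\item If $R_*>\pi/2$ and $n\le m^{5/2}$, then \eqref{eq:euclid} still holds.
\item If $R_*>\pi/2$ and $m\ge C$, then $\rho^*_{m,n}\le C\sqrt{m/n}$. Moreover, there is $n_0=n_0(m,R_*,\alpha)$ such that
\[
\rho^*_{m,n}\ge c\,\sqrt{m/n}\qquad\text{for all }n\ge n_0.
\]
\end{enumerate}
\end{theorem}

By part (1), on hemispheres it costs only a constant factor to protect the level against unknown and unbounded modulation. The modulation still determines how far apart two means must be for $\rho$ to be large, but it causes no further loss. The upper bound in (1) holds for any $R_*<\pi$ on the subclass of $\cP$ where $\E[R\cot R]\ge0$, with $R=d(\mubar,X)$. By part (2), in high dimension the same is true on all of $\cP$, where smeary and non-unique means are permitted.

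Part (3) is a curse of dimensionality that no test can avoid. As soon as the support radius exceeds $\pi/2$, by any fixed amount, the sample size needed to reach a given small separation grows like $m$ instead of $\sqrt m$. The null laws responsible for this have unique means and positive definite Hessians. By part (2), the loss appears only when $n$ is \emph{large} compared with $m$.

The proof of the Euclidean rate has three steps. First, the squared distance is a strongly convex function of the inner product. Hence, even when $\mubar$ cannot be located, the variable $\ip{\mubar}{X}$ can be predicted with $L^2$ error of order $n^{-1/4}$, plus $m^{-1/2}$ beyond the hemisphere. Second, this accuracy suffices to replace the equation for the mean by a linear equation with one unknown scalar. The null hypothesis then becomes a two-parameter union of ellipsoids. Third, an entropy bound that depends neither on the dimension nor on the ellipsoids lets us test this union with no logarithmic loss.

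The results concern rates. We do not compute the constants, including the one in the critical value, and we do not locate the transition between $n=m^{5/2}$ and $n=n_0$.

\subsection{Organization of the paper}

Section~\ref{sec:convex} extends the Fr\'echet function to the unit ball. Section~\ref{sec:reweight} turns approximate means into exact ones by reweighting, and proves the upper bound $\sqrt{m/n}$. Section~\ref{sec:ellipsoids} treats the distance to a union of ellipsoids. Section~\ref{sec:test} constructs the test with the Euclidean rate. Section~\ref{sec:lower} proves the lower bounds and completes the proof of Theorem~\ref{thm:main}.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K,R_*,\alpha$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, $\kappa^-:=\max(-\kappa,0)$, and
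\[
\varepsilon_0:=\sqrt{m/n}.
\]
For the sub-Gaussian and sub-exponential norms $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$, Bernstein's inequality and chaining, see \citet{Ve18}.

\section{A convex extension of the Fr\'echet function}\label{sec:convex}

This section collects the Taylor estimates and deviation bounds used later. They are stated in the norm defined by $S$, which is why no eigenvalue enters their constants.

\subsection{The squared distance as a function of the inner product}

Let $h(t):=\arccos^2t$, so that $d^2(p,x)=h(\ip px)$. The classical series for $\arcsin^2$ gives
\[
h(1-u)=\sum_{k\ge1}\frac{2\,(2u)^k}{k^2\binom{2k}{k}}=2u+\frac{u^2}{3}+\cdots,\qquad 0\le u\le2 .
\]
Thus $h$ is smooth on $(-1,1]$, where
\begin{equation}\label{eq:cm}
(-1)^kh^{(k)}>0\quad(k\ge1),\qquad -h'\ge2,\qquad h''\ge\tfrac23 .
\end{equation}
It is $\frac12$-H\"older on $[-1,1]$. The convexity of $h$ was used by \citet{E22} to verify global minimality in an example.

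Put $t_*:=\cos R_*$ and let $-1<t_0<t_1<t_*$ be equally spaced. Let $\ell$ equal $h$ on $[t_0,1]$, and equal the second-order Taylor polynomial of $h$ at $t_0$ on $[-1,t_0]$. Define
\[
w:=-\tfrac12\ell',\qquad a:=\tfrac12\ell''=-w' .
\]
Then $1\le w\le C$, $\frac13\le a\le C$, and $a$ is Lipschitz. Also $w(\cos R)=R/\sin R$ whenever $\cos R\ge t_0$.

On $[t_0,1]\times[-1,1]$ consider
\[
b_0(t,t'):=\frac{h(t')-h(t)-h'(t)(t'-t)}{(t'-t)^2},\qquad b_0(t,t):=a(t).
\]
This function is smooth where $t'>-1$, and near $t'=-1$ its denominator is bounded below. Let $\chi$ be the continuous piecewise linear function that equals $0$ on $[-1,t_0]$ and $1$ on $[t_1,1]$, and put $b(t,t'):=\chi(t)b_0(t,t')+(1-\chi(t))a(t)$. Then $b$ is $\frac12$-H\"older on $[-1,1]^2$, and
\begin{gather}
\tfrac13\le b\le C,\qquad |b(t,t')-a(t)|\le C|t'-t|,\label{eq:b}\\
h(t')-h(t)=-2w(t)(t'-t)+b(t,t')(t'-t)^2\qquad\text{for }t\ge t_1.\label{eq:taylor}
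\end{gather}

\subsection{Population quantities}

Fix $\mu\in\cP$ and write
\[
\|v\|:=(v\T Sv)^{1/2},\qquad \|v\|_*:=(v\T S^{-1}v)^{1/2}.
\]
The sub-Gaussian condition and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:moments}
\|\ip vX\|_{L^4}\le C\|v\|,\qquad \|\E[f(X)X]\|_*\le\|f\|_{L^2(\mu)} .
\end{equation}
For $|z|\le1$ and $p,q\in\Sp^m$, define
\begin{gather*}
L(z):=\E\,\ell(\ip zX),\qquad g(z):=\E[w(\ip zX)X],\qquad A(z):=\E[a(\ip zX)XX\T],\\
D(p,q):=\E\bigl[b(\ip pX,\ip qX)\ip{q-p}{X}^2\bigr].
\end{gather*}
Thus $\nabla L=-2g$ and $\nabla^2L=2A$.

\begin{lemma}[\textbf{Expansion of the Fr\'echet function}]\label{lem:basic}
Let $|z|\le1$, $p,q\in\Sp^m$ and $u:=q-p$.
\begin{itemize}
\item[(a)] $\frac13S\preceq A(z)\preceq CS$ and $\frac13\|u\|^2\le D(p,q)\le C\|u\|^2$.
\item[(b)] $\|g(p)-g(z)+A(z)(p-z)\|_*\le C\|p-z\|^2$ and
\[
|D(p,q)-u\T A(z)u|\le C(\|p-z\|+\|u\|)\|u\|^2 .
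\]
\item[(c)] Let $f\ge0$ be bounded and vanish on $\{x:\ip px<t_1\}$. If $\E[f(X)w(\ip pX)X]=\kappa p$, then
\[
\E\bigl[f(X)\bigl(d^2(q,X)-d^2(p,X)\bigr)\bigr]=\E\bigl[f(X)\,b(\ip pX,\ip qX)\ip uX^2\bigr]+\kappa|u|^2 .
\]
\item[(d)] Let $\mubar$ be a Fr\'echet mean, $R:=d(\mubar,X)$ and $\kappa:=\E[R\cot R]$. Then $g(\mubar)=\kappa\mubar$, $\kappa\ge-1/(m-1)$, and
\begin{equation}\label{eq:global}
D(\mubar,q)+\kappa|q-\mubar|^2=F_\mu(q)-F_\mu(\mubar)\ge0 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the bounds on $a$ and $b$. For (b), use $|w(t')-w(t)+a(t)(t'-t)|\le C(t'-t)^2$, the Lipschitz property of $a$, \eqref{eq:b} and \eqref{eq:moments}. Part (c) follows from \eqref{eq:taylor}, since $-2\ip pu=|u|^2$.

For (d), note that $F_\mu$ is smooth near $\mubar$ and that $\log_{\mubar}X=w(\cos R)(X-\mubar\cos R)$. Hence $\E\log_{\mubar}X=0$ means $g(\mubar)=\kappa\mubar$. The Hessian of $\frac12d^2(\cdot,X)$ at $\mubar$ has eigenvalues $1$ and $R\cot R$, the latter with multiplicity $m-1$. The trace $1+(m-1)\kappa$ of its expectation is nonnegative at a minimum. Finally, \eqref{eq:global} is (c) with $f=1$ on the support of $\mu$.
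\end{proof}

We shall twice use the following fact about chords. If $e$ is a unit vector not orthogonal to $p$, then
\begin{equation}\label{eq:chord}
q:=p-2\ip pe\,e\in\Sp^m,\qquad 0<|q-p|\le2 .
\end{equation}
Hence the chords from $p$ span a dense set of lines in $\R^{m+1}$.

\subsection{Uniform deviations}

Let $\E_k$ denote the average over $k$ independent copies of $X$.

\begin{lemma}[\textbf{Uniform deviation bounds}]\label{lem:uniform}
Let $k\ge m$.
\begin{itemize}
\item[(a)] $\E\sup_{|z|\le1}|(\E_k-\E)\ell(\ip zX)|\le Ck^{-1/2}$.
\item[(b)] If $\varphi:[-1,1]^2\to\R$ is bounded and $\frac12$-H\"older, with constants at most $C$, then for $i=1,2$,
\[
\E\sup_{|p|,|q|\le1,\ \|v\|\le1}\bigl|(\E_k-\E)\bigl[\varphi(\ip pX,\ip qX)\ip vX^i\bigr]\bigr|\le C\sqrt{m/k}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
By symmetrization and the contraction principle \citep[Theorem~4.12]{LT91}, the left side of (a) is at most $C\,\E|k^{-1}\sum_l\sigma_lX_l|\le Ck^{-1/2}$, where the $\sigma_l$ are independent signs.

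In (b), the $\psi_1$-norm of an increment of the summand is at most a constant times the metric $|p-p'|^{1/2}+|q-q'|^{1/2}+\|v-v'\|$. In this metric the index set has a $2^{-j}$-net of logarithmic size at most $Cjm$, for $j\ge1$. The summand vanishes at $v=0$. Bernstein's inequality and chaining therefore bound the left side by $C\sum_{j\ge1}2^{-j}(\sqrt{jm/k}+jm/k)$.
\end{proof}

\section{From approximate to exact Fr\'echet means}\label{sec:reweight}

This section shows that a point which nearly satisfies Lemma~\ref{lem:basic}(d) is an exact global mean of a nearby law. Such a statement is what turns acceptance by a test into an upper bound on $\rho$.

\subsection{A reweighting lemma}

\begin{lemma}[\textbf{Reweighting}]\label{lem:reweight}
Let $\mu\in\cP$, $p\in\Sp^m$, $\kappa\in\R$, $r\ge0$ and $\varepsilon\in[0,1]$. Assume that
\begin{itemize}
\item[(i)] $\|g(p)-\kappa p\|_*\le r$;
\item[(ii)] $\PP(\ip pX<t_1)\le r^2$;
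\item[(iii)] $(1+\varepsilon)D(p,q)+\kappa|q-p|^2\ge0$ for all $q\in\Sp^m$.
\end{itemize}
Then $\kappa^-\le C\lambda_{\min}(S)\le C/m$. If moreover $r\le c$ and $\kappa^-\le c$, then
\[
\rho(\mu,p)\le C\bigl(r+\varepsilon\sqrt{\kappa^-}\bigr).
\]
\end{lemma}

\begin{proof}
By (iii) and Lemma~\ref{lem:basic}(a), $\kappa^-|u|^2\le C\|u\|^2$ for every chord $u$ from $p$. By \eqref{eq:chord}, this holds for all $u$. Since $\tr S=1$, the first assertion follows. It also gives
\begin{equation}\label{eq:cheap}
\kappa^-\|p\|_*\le\kappa^-\lambda_{\min}(S)^{-1/2}\le C_1\sqrt{\kappa^-}.
\end{equation}

\textbf{Step 1: an exact critical point.} Let $\kappa'\in\R$ be such that $r':=r+\|g(p)-\kappa'p\|_*$ is small. Write $G:=\{\ip pX\ge t_1\}$ and $w=w(\ip pX)$, and let $[t]$ be the point of the interval $[-\frac12,\frac12]$ nearest to $t$. Set
\[
\Psi(v):=\E\bigl(\mathbf 1_G\,w\,[\ip vX]\,X\bigr),\qquad e:=\kappa'p-\E(\mathbf 1_G\,wX).
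\]
By (ii) and \eqref{eq:moments}, $\|e\|_*\le Cr'$. Since $w\ge1$,
\[
\ip{\Psi(v)}{v}\ge\E\bigl(\ip vX^2;\ G,\ |\ip vX|\le\tfrac12\bigr)\ge\|v\|^2\Bigl(1-C\sqrt{r^2+4\|v\|^2}\Bigr).
\]
For small $r'$ it follows that $\ip{\Psi(v)-e}{v}\ge0$ whenever $\|v\|=2\|e\|_*$. By Brouwer's fixed point theorem, $\Psi(v)=e$ for some $v$ with $\|v\|\le2\|e\|_*$. The function $f:=\mathbf 1_G(1+[\ip vX])$ then satisfies
\[
0\le f\le\tfrac32,\qquad \|f-1\|_{L^2(\mu)}\le Cr',\qquad \E(fwX)=\kappa'p .
\]
For small $r'$, the probability density $f/\E f$ is at most $2$ and lies within $Cr'$ of $1$ in $L^2(\mu)$.

\textbf{Step 2: global minimality.} By Lemma~\ref{lem:basic}(c), $p$ is a Fr\'echet mean of $(f/\E f)\mu$ whenever $\kappa'\ge0$. If $\kappa\ge0$, we take $\kappa'=\kappa$ and are done. In general, Lemma~\ref{lem:basic}(a),(c) and \eqref{eq:moments} give
\begin{equation}\label{eq:fmin}
\E\bigl[f\,\bigl(d^2(q,X)-d^2(p,X)\bigr)\bigr]\ge(1-C_2r')D(p,q)+\kappa'|q-p|^2 .
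\end{equation}
If $\kappa<0$, take
\[
\varepsilon':=\min(1,\,2\varepsilon+4C_2r),\qquad \kappa':=(1-\varepsilon')\kappa .
\]
By \eqref{eq:cheap}, $r'\le2r+C_1\varepsilon'\sqrt{\kappa^-}\le C(r+\varepsilon\sqrt{\kappa^-})$, which is small. If $\varepsilon'=1$, then $\kappa'=0$ and we are done. Otherwise, choosing $c$ so that $C_1C_2\sqrt c\le\frac12$, we have $\varepsilon+C_2r'\le\varepsilon+2C_2r+\varepsilon'/2=\varepsilon'$. By (iii),
\[
\kappa'|q-p|^2\ge-(1-\varepsilon')(1+\varepsilon)D(p,q)\ge-(1-C_2r')D(p,q).
\]
So the right side of \eqref{eq:fmin} is nonnegative for every $q$.
\end{proof}

The factor $\sqrt{\kappa^-}\le Cm^{-1/2}$ is essential for Section~\ref{sec:test}. There the second-order condition (iii) is known only up to a relative error of order at least $\sqrt{m/n}$, and an error of that order contributes only $n^{-1/2}$ to $\rho$.

\subsection{Intersecting confidence sets}

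\begin{proposition}[\textbf{A test at the estimation scale}]\label{prop:projection}
If $m\ge C$ and $n\ge Cm$, there is a test with resolution $C\sqrt{m/n}$ on $\cP$.
\end{proposition}

\begin{proof}
For one sample, let $S_n,g_n,D_n$ be the empirical versions of $S,g,D$, and put $r:=C_0\varepsilon_0$. Call $p\in\Sp^m$ \emph{plausible} if $S_n$ is invertible, every observation satisfies $\ip p{X_i}\ge t_*$, and for some $\kappa\in\R$,
\[
|S_n^{-1/2}(g_n(p)-\kappa p)|\le r,\qquad (1+r)D_n(p,q)+\kappa|q-p|^2\ge0\quad\text{for all }q\in\Sp^m .
\]
Reject $H_0$ if no point is plausible for both samples.

By Lemma~\ref{lem:uniform}(b), with probability at least $1-\alpha/4$ we have, for all $p,q$,
\[
\tfrac12S\preceq S_n\preceq2S,\qquad \|g_n(p)-g(p)\|_*\le C\varepsilon_0,\qquad |D_n(p,q)-D(p,q)|\le C\varepsilon_0D(p,q).
\]
Let $\gamma:=(t_*-t_1)/2$ and fix a $\gamma$-net of $\Sp^m$ with at most $e^{Cm}$ points. By a union bound, with probability at least $1-\alpha/4$, every cap $\{x:\ip{p'}{x}<t_1+\gamma\}$ with $p'$ in the net that contains no observation has mass at most $Cm/n$.

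Work on these events, for both samples. If $C_0$ is large, Lemma~\ref{lem:basic}(d) shows that every Fr\'echet mean is plausible, so the test accepts under $H_0$. Conversely, let $p$ be plausible and let $p'$ be a nearest net point. Then
\[
\{x:\ip px<t_1\}\subset\{x:\ip{p'}{x}<t_1+\gamma\}\subset\{x:\ip px<t_*\},
\]
so the first set has mass at most $Cm/n$. The three conditions of Lemma~\ref{lem:reweight} now hold with $r$ and $\varepsilon$ replaced by $C\varepsilon_0$. Also $\kappa^-\le C/m\le c$. Hence $\rho(\mu,p)\le C\varepsilon_0$, and acceptance implies $\rho(\mu_1,\mu_2)\le C\varepsilon_0$.
\end{proof}

\section{Distance to a two-parameter family of ellipsoids}\label{sec:ellipsoids}

This section is independent of the Fr\'echet problem. For $j=1,2$, let $B_j^0\succeq0$ and $B_j^1\succ0$ be commuting symmetric matrices of size $m+1$. Matrices with different $j$ need not commute. For $\tau\in(0,\infty)^2$, put
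\[
B_\tau:=\begin{pmatrix}B_1^0+\tau_1B_1^1\\ B_2^0+\tau_2B_2^1\end{pmatrix},
\]
and let $\sigma_\tau>0$ be its smallest singular value. Call $\lambda$ \emph{admissible} if $\lambda\ge-\sigma_\tau^2/2$, and then set
\[
Q_{\tau,\lambda}:=I-B_\tau(B_\tau\T B_\tau+\lambda I)^{-1}B_\tau\T .
\]
The eigenvalues of $Q_{\tau,\lambda}$ are $1$ and the numbers $\lambda/(\sigma^2+\lambda)$, where $\sigma$ runs over the singular values of $B_\tau$. They all lie in $[-1,1]$. For $Y',Y''\in\R^{2m+2}$, define
\begin{equation}\label{eq:W}
\boxed{W(Y',Y''):=\inf_{\tau\in(0,\infty)^2}\ \sup_{\lambda\ge-\sigma_\tau^2/2}\bigl\{\ip{Y'}{Q_{\tau,\lambda}Y''}-\lambda\bigr\}.}
\end{equation}
We show that $W$ estimates a squared distance up to constant factors and an additive error of order $\sqrt m$. Two independent vectors are used in order to remove a bias of order $m$, as in \citet{CQ10}.

\subsection{A dimension-free entropy bound}

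\begin{lemma}[\textbf{Rescaling blocks of rows}]\label{lem:blocks}
Let $M_1,\dots,M_k$ be matrices with $m+1$ columns, put $G_i:=M_i\T M_i$, and assume $\sum_iG_i\succ0$. For $x\in(0,\infty)^k$, let $\Pi_x$ be the orthogonal projection onto the range of the matrix with row blocks $\sqrt{x_1}M_1,\dots,\sqrt{x_k}M_k$. Define
\[
G(x):=\sum_ix_iG_i,\qquad \phi_i(x):=x_i\tr\bigl(G_iG(x)^{-1}\bigr)\in[0,m+1].
\]
Then, for all $x,y\in(0,\infty)^k$,
\[
\|\Pi_x-\Pi_y\|_{\HS}^2\le2k^2\sum_i|\phi_i(x)-\phi_i(y)| .
\]
\end{lemma}

\begin{proof}
Both $\Pi_x$ and $\phi_i(x)$ are unchanged when $x$ is multiplied by a scalar, and $\sum_i\phi_i=m+1$. Relabel so that $y_i/x_i$ is nondecreasing in $i$. We can pass from $x$ to a multiple of $y$ in $k-1$ moves, where move $l$ multiplies all coordinates in $I_l:=\{l+1,\dots,k\}$ by a common factor at least $1$. Write $\phi_I:=\sum_{i\in I}\phi_i$.

For $j\ne i$,
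\[
\partial_{x_j}\phi_i=-x_i\tr(G_iG^{-1}G_jG^{-1})\le0 .
\]
So during move $l$, $\phi_i$ is nonincreasing for $i\notin I_l$. By scale invariance, it is nondecreasing for $i\in I_l$. The sets $I_l$ are nested and $\sum_i\phi_i$ is constant, so every $\phi_{I_{l'}}$ is nondecreasing during every move. Hence the increase $\delta_l$ of $\phi_{I_l}$ during move $l$ satisfies
\[
\delta_l\le\phi_{I_l}(y)-\phi_{I_l}(x)\le\sum_i|\phi_i(x)-\phi_i(y)| .
\]

Now consider move $l$ alone. Choose a basis of $\R^{m+1}$ that is orthogonal for the two forms $\sum_{i\in I_l}x_iG_i$ and $\sum_{i\notin I_l}x_iG_i$ at the start of the move. Its image is an orthogonal basis of the range, of the form $e_r+\theta f_r$. Here $\theta\ge1$ increases during the move, $f_r$ lies in the blocks indexed by $I_l$, $e_r$ lies in the other blocks, and all the vectors $e_r,f_r$ are fixed and mutually orthogonal. Define $\beta_r\in[0,\pi/2]$ by $\tan\beta_r=\theta|f_r|/|e_r|$. Then $\phi_{I_l}=\sum_r\sin^2\beta_r$. If the move increases $\beta_r$ to $\beta_r'$, the squared Hilbert--Schmidt norm of the change of the projection is
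\[
2\sum_r\sin^2(\beta_r'-\beta_r)\le2\sum_r\sin(\beta_r'-\beta_r)\sin(\beta_r'+\beta_r)=2\sum_r(\sin^2\beta_r'-\sin^2\beta_r)=2\delta_l .
\]
The triangle inequality completes the proof.
\end{proof}

Controlling a rescaled frame through a monotonicity property is in the spirit of the majorization argument of \citet{HM21} for the Paulsen problem.

\begin{lemma}[\textbf{Entropy of the residual matrices}]\label{lem:entropy}
For $0<\epsilon\le1$, the family of all $Q_{\tau,\lambda}$ with admissible $\lambda$ can be covered by $(C/\epsilon)^{18}$ sets of Hilbert--Schmidt diameter at most $\epsilon\sqrt m$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
First let $\lambda>0$. Append the block $\sqrt\lambda I$ below $B_\tau$, and let $\Pi$ be the projection onto the range of the resulting matrix $\bar B$. Then $I-Q_{\tau,\lambda}$ is the upper left block of $\Pi$. Put
\[
T_j:=\tau_jB_j^1(B_j^0+\tau_jB_j^1)^{-1},\qquad
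J_j:=\begin{pmatrix}I-T_j\\ \sqrt{2T_j(I-T_j)}\\ T_j\end{pmatrix}.
\]
The eigenvectors of $T_j$ can be chosen independently of $\tau_j$. Its eigenvalues lie in $[0,1]$ and are nondecreasing in $\tau_j$. Consequently $J_j\T J_j=I$, and
\[
\|J_j(\tau_j)-J_j(\tau_j')\|_{\HS}^2\le4\,|\tr T_j(\tau_j)-\tr T_j(\tau_j')| .
\]
The three row blocks of $J_j(B_j^0+\tau_jB_j^1)$ are
\[
B_j^0,\qquad \sqrt{2\tau_j}\,(B_j^0B_j^1)^{1/2},\qquad \tau_jB_j^1 .
\]
Let $J:=\operatorname{diag}(J_1,J_2,I)$. Then $J\bar B$ consists of seven fixed blocks, each multiplied by a positive scalar. Thus Lemma~\ref{lem:blocks} applies to the projection $\Pi_x$ onto its range, and $\Pi=J\T\Pi_xJ$. With
\[
\Phi(\tau,\lambda):=(\phi_1,\dots,\phi_7,\tr T_1,\tr T_2)\in[0,m+1]^9,
\]
we obtain
\[
\|Q_{\tau,\lambda}-Q_{\tau',\lambda'}\|_{\HS}^2\le C\,|\Phi(\tau,\lambda)-\Phi(\tau',\lambda')| .
\]
Dividing $[0,m+1]^9$ into cubes of side $c\epsilon^2m$ gives the required cover for $\lambda>0$. Taking closures covers $\lambda=0$.

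If $\lambda<0$ is admissible, the spectrum of $Q_{\tau,|\lambda|}$ lies in $[0,\frac13]\cup\{1\}$, and comparing eigenvalues gives
\[
Q_{\tau,\lambda}=\tfrac12I+\tfrac12(2Q_{\tau,|\lambda|}-I)^{-1}.
\]
The inverse has operator norm at most $3$. By the resolvent identity, this map increases Hilbert--Schmidt distances by a factor of at most $9$. The cover therefore transfers to negative $\lambda$.
\end{proof}

\subsection{Estimating the distance}

\begin{proposition}[\textbf{Distance to a union of ellipsoids}]\label{prop:distance}
Let $\vartheta\in\R^{2m+2}$. Let $Z',Z''$ be independent random vectors such that $\ip v{Z'}$ and $\ip v{Z''}$ have $\psi_2$-norm at most $K'|v|$ for all $v$. Put
\[
\Delta:=\inf\{|\vartheta-B_\tau p|:\ \tau\in(0,\infty)^2,\ p\in\Sp^m\}.
\]
With probability at least $1-\alpha/2$,
\[
\tfrac14\Delta^2-C\sqrt m\le W(\vartheta+Z',\vartheta+Z'')\le2\Delta^2+C\sqrt m,
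\]
where $C$ depends only on $K'$ and $\alpha$.
\end{proposition}

\begin{proof}
Define
\[
\zeta_1:=\sup\frac{|\ip{Q_{\tau,\lambda}\vartheta}{Z'+Z''}|}{|Q_{\tau,\lambda}\vartheta|},\qquad
\zeta_2:=\sup|\ip{Z'}{Q_{\tau,\lambda}Z''}|,
\]
where the suprema run over all $\tau$ and all admissible $\lambda$, and $0/0:=0$.

\textbf{Step 1: the bilinear term.} Let $M$ be a matrix with rows $M_i$, and let $q\ge2$. Conditioning on $Z''$ and using the triangle inequality in $L^{q/2}$ gives
\[
\|\ip{Z'}{MZ''}\|_{L^q}^2\le Cq\,\Bigl\|\sum_i\ip{M_i}{Z''}^2\Bigr\|_{L^{q/2}}\le Cq^2\|M\|_{\HS}^2 .
\]
Thus $\|\ip{Z'}{MZ''}\|_{\psi_1}\le C\|M\|_{\HS}$. Since $\|Q_{\tau,\lambda}\|_{\HS}\le\sqrt{2m+2}$, chaining along the covers of Lemma~\ref{lem:entropy} yields
\[
\E\zeta_2\le C\sqrt m\sum_{j\ge1}j2^{-j}\le C\sqrt m .
\]

\textbf{Step 2: the linear term.} Put $m':=2m+2$ and $v:=\det(B_\tau\T B_\tau+\lambda I)\,Q_{\tau,\lambda}\vartheta$. The coordinates of $v$ are polynomials of degree at most $m'$ in $(\tau_1,\tau_2,\lambda)$. Where $v\ne0$, the signs of the polynomials
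\[
v_i,\qquad (m'v_i)^2-l^2|v|^2\qquad(1\le i,l\le m')
\]
determine each coordinate of $v/|v|$ to within $1/m'$. Any $k\ge3$ real polynomials of degree at most $D$ in three variables have at most $(50Dk/3)^3$ sign patterns \citep[Theorem~6.2.1]{Ma02}. Hence the unit vectors $v/|v|$ have an $m'^{-1/2}$-net with at most $Cm^9$ points. It follows that
\[
\E\zeta_1\le C\sqrt{\log m'}+m'^{-1/2}\,\E|Z'+Z''|\le C\sqrt{\log m'} .
\]
By Markov's inequality, $\zeta_1^2+\zeta_2\le C\sqrt m$ with probability at least $1-\alpha/2$.

\textbf{Step 3: duality.} Fix $\tau$, write $B=B_\tau$, and let $p\in\Sp^m$ attain $\Delta_\tau:=\min_{p}|\vartheta-Bp|$. For $\lambda>-\sigma_\tau^2$, let
\[
\omega(\lambda):=\min_{z\in\R^{m+1}}\bigl\{|\vartheta-Bz|^2+\lambda(|z|^2-1)\bigr\},
\]
with minimizer $z_\lambda$. The function $\omega$ is concave, $\omega(0)\ge0$, and
\begin{equation}\label{eq:dual}
\sup_{\lambda>-\sigma_\tau^2}\omega(\lambda)=\Delta_\tau^2 .
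\end{equation}
This is the duality of the trust region problem \citep{MS83}. Indeed, $\omega\le\Delta_\tau^2$, with equality if $|z_\lambda|=1$. If that never happens, then $|z_\lambda|<1$ for all $\lambda$. A limit point of $z_\lambda$ as $\lambda\downarrow-\sigma_\tau^2$ minimizes the bracket at $\lambda=-\sigma_\tau^2$. Adding a singular vector for $\sigma_\tau$ moves it to $\Sp^m$ without changing that value, which proves \eqref{eq:dual}.

For admissible $\lambda$ we have $Q_{\tau,\lambda}\vartheta=\vartheta-Bz_\lambda$ and $\omega(\lambda)=\ip{\vartheta}{Q_{\tau,\lambda}\vartheta}-\lambda$. Put $x:=|B(p-z_\lambda)|$. Expanding the bracket about $z_\lambda$, and using $B\T B+\lambda I\succeq\frac12B\T B$, gives
\[
\omega(\lambda)\le\Delta_\tau^2-\tfrac12x^2,\qquad |Q_{\tau,\lambda}\vartheta|\le\Delta_\tau+x .
\]
The expression in braces in \eqref{eq:W} differs from $\omega(\lambda)$ by at most $\zeta_1(\Delta_\tau+x)+\zeta_2$. For every admissible $\lambda$ it is therefore at most
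\[
\Delta_\tau^2-\tfrac12x^2+\zeta_1(\Delta_\tau+x)+\zeta_2\le2\Delta_\tau^2+\zeta_1^2+\zeta_2 .
\]
Conversely, concavity gives $\omega(\lambda/2)\ge\omega(\lambda)/2$. By \eqref{eq:dual}, some admissible $\lambda$ has $\omega(\lambda)\ge\Delta_\tau^2/3$. For this $\lambda$ we have $x\le2\Delta_\tau$, so the expression is at least
\[
\tfrac13\Delta_\tau^2-3\zeta_1\Delta_\tau-\zeta_2\ge\tfrac14\Delta_\tau^2-27\zeta_1^2-\zeta_2 .
\]
Taking the infimum over $\tau$ completes the proof.
\end{proof}

\section{A rate-optimal two-sample test with no Hessian assumption}\label{sec:test}

Fix $s\in[0,1/(m-1)]$. Let $\cP^s$ be the set of laws in $\cP$ for which $\E[R\cot R]\ge-s$ at every Fr\'echet mean. By Lemma~\ref{lem:basic}(d), $\cP^{1/(m-1)}=\cP$. If $R_*\le\pi/2$, then $\cP^0=\cP$. Put
\[
r_0:=\frac{m^{1/4}}{\sqrt n}+s,\qquad \delta:=n^{-1/4}+\sqrt s .
\]
Since $s\le2/m$, for $m\le n$ we have
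\begin{equation}\label{eq:scales}
\delta^2+\varepsilon_0\delta\le Cr_0 .
\end{equation}

\subsection{Construction of the statistic}

Take three disjoint folds of size $k:=\lfloor n/3\rfloor$ from each sample, and let $\E_k,\E_k',\E_k''$ denote the averages over them. We suppress the sample index for the moment. From the first fold compute
\[
\hat z\in\operatorname*{arg\,min}_{|z|\le1}\E_k\,\ell(\ip zX),\qquad
\hat A:=\E_k[a(\ip{\hat z}{X})XX\T],\qquad
\hat s:=\min\bigl(s,\lambda_{\min}(\hat A)\bigr).
\]
The minimization is a convex problem. From the other two folds compute
\[
y':=\hat A\hat z+\E_k'[w(\ip{\hat z}{X})X],\qquad y'':=\hat A\hat z+\E_k''[w(\ip{\hat z}{X})X].
\]
Now restore the index $j=1,2$. If some $\hat A_j$ is singular, put $W_n:=0$. Otherwise set
\[
B_j^0:=\sqrt n\,\hat A_j^{-1/2}(\hat A_j-\hat s_jI),\qquad B_j^1:=\sqrt n\,\hat A_j^{-1/2},
\]
and define, by \eqref{eq:W},
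\begin{equation}\label{eq:Wn}
\boxed{W_n:=W(Y',Y''),\qquad Y':=\bigl(B_j^1y_j'\bigr)_{j=1,2},\qquad Y'':=\bigl(B_j^1y_j''\bigr)_{j=1,2}.}
\end{equation}

\begin{remark}[\textbf{Relation with the Hessian-corrected Hotelling statistic}]
The Hessian formula of \citet{Pal26a} says that $H/2$ is the compression of $A(\mubar)+\kappa I$ to the tangent space, where $\kappa=\E[R\cot R]$. Write $\kappa_j=\tau_j-\hat s_j$ and $M_j=\hat A_j+\kappa_jI$. Then
\[
\ip{Y'}{Q_{\tau,0}Y''}=n\,(M_1^{-1}y_1'-M_2^{-1}y_2')\T\Bigl(\sum_{j}M_j^{-1}\hat A_jM_j^{-1}\Bigr)^{-1}(M_1^{-1}y_1''-M_2^{-1}y_2''),
\]
which is a Hotelling form with a sandwich covariance. The scalars $\kappa_j$ are profiled out, so they never have to be estimated with small relative error. The multiplier $\lambda$ enforces the constraint that the common mean lies on the sphere.
\end{remark}

\subsection{Reduction to a linear equation}

Consider one sample from $\mu\in\cP^s$, with $n\ge Cm$. By Lemma~\ref{lem:uniform}, the first fold satisfies
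\begin{equation}\label{eq:event}
\sup_{|z|\le1}|(\E_k-\E)\ell(\ip zX)|\le Cn^{-1/2},\qquad
\|(\hat A-A(\hat z))v\|_*\le C\varepsilon_0\|v\|\quad\text{for all }v
\end{equation}
with probability at least $1-\alpha/4$. On this event $cS\preceq\hat A\preceq CS$. Given the first fold, $y'$ and $y''$ have the common expectation $y:=\hat A\hat z+g(\hat z)$. Define
\[
\hat r(p):=\min_{\kappa\ge-\hat s}\bigl|\hat A^{-1/2}\bigl(y-(\hat A+\kappa I)p\bigr)\bigr|,\qquad p\in\Sp^m .
\]

\begin{proposition}[\textbf{A linear description of the mean}]\label{prop:linear}
Assume $n\ge Cm$, $s\le c$ and \eqref{eq:event}.
\begin{itemize}
\item[(a)] Every Fr\'echet mean $\mubar$ of $\mu$ satisfies $\hat r(\mubar)\le Cr_0$.
\item[(b)] Every $p\in\Sp^m$ with $\hat r(p)\le c$ satisfies $\rho(\mu,p)\le C(\hat r(p)+r_0)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\mubar$ be any Fr\'echet mean, so that $g(\mubar)=\bar\kappa\mubar$ with $\bar\kappa\ge-s$. Since $\ell''\ge\frac23$, for $|z|\le1$ we have
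\[
L(z)-L(\mubar)\ge2\bar\kappa(1-\ip{\mubar}{z})+\tfrac13\|z-\mubar\|^2\ge-4s+\tfrac13\|z-\mubar\|^2 .
\]
By \eqref{eq:event}, $L(\hat z)-L(\mubar)\le Cn^{-1/2}$. Hence
\begin{equation}\label{eq:pilot}
\|\hat z-\mubar\|\le C\delta .
\end{equation}
Lemma~\ref{lem:basic}(b) and \eqref{eq:event} give, for all $p,q\in\Sp^m$ and $u=q-p$,
\begin{align}
\|y-\hat Ap-g(p)\|_*&\le C\bigl(\varepsilon_0+\|p-\hat z\|\bigr)\|p-\hat z\|,\label{eq:lin1}\\
|D(p,q)-u\T\hat Au|&\le C\bigl(\varepsilon_0+\|p-\hat z\|+\|u\|\bigr)\|u\|^2 .\label{eq:lin2}
\end{align}

\textbf{Proof of (a).} By \eqref{eq:scales}, \eqref{eq:pilot} and \eqref{eq:lin1},
\[
\|y-(\hat A+\bar\kappa I)\mubar\|_*\le Cr_0 .
\]
This proves (a) if $\bar\kappa\ge-\hat s$. Otherwise $\hat s=\lambda_{\min}(\hat A)<|\bar\kappa|\le s$. Apply \eqref{eq:global} and \eqref{eq:lin2} to the chord \eqref{eq:chord} from $\mubar$ in the direction $e$. This gives
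\[
|\bar\kappa|\le e\T\hat Ae+C(\varepsilon_0+\delta+\|e\|)\|e\|^2 ,
\]
and by continuity the inequality holds for every unit vector $e$. Take an eigenvector of $\hat A$ with eigenvalue $\hat s$. Then $\|e\|^2\le C\hat s\le C\delta^2$, so $|\bar\kappa|-\hat s\le C(\varepsilon_0+\delta)\hat s$. Since $|\hat A^{-1/2}\mubar|\le\hat s^{-1/2}$, replacing $\bar\kappa$ by $-\hat s$ changes the residual by at most
\[
C(\varepsilon_0+\delta)\sqrt{\hat s}\le C(\varepsilon_0+\delta)\delta\le Cr_0 .
\]

\textbf{Proof of (b).} Put $r:=\hat r(p)+r_0$, which is small. Let $\kappa,\kappa_0\ge-\hat s$ attain the minima defining $\hat r(p)$ and $\hat r(\mubar)$. By (a),
\[
\|\hat A(p-\mubar)+\kappa p-\kappa_0\mubar\|_*\le Cr .
\]
Taking the inner product with $p-\mubar$ gives
\[
(p-\mubar)\T\hat A(p-\mubar)+(\kappa+\kappa_0)(1-\ip{p}{\mubar})\le Cr\|p-\mubar\| .
\]
The second term on the left is at least $-4s$. Therefore
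\[
\|p-\mubar\|\le C(r+\sqrt s),\qquad \|p-\hat z\|\le C(r+\delta).
\]

We now verify the conditions of Lemma~\ref{lem:reweight}, with $Cr$ in place of $r$. Condition (i) follows from \eqref{eq:lin1} and \eqref{eq:scales}. For (ii), recall that $\ip{\mubar}{X}\ge t_*$ almost surely. By Markov's inequality and $s\le r$,
\[
\PP(\ip pX<t_1)\le C\,\E\ip{p-\mubar}{X}^4\le C(r^2+s)^2\le Cr^2 .
\]
For (iii), let $u=q-p$. If $\|u\|^2\ge12s$, then $D(p,q)\ge4s\ge\kappa^-|u|^2$. If $\|u\|^2<12s$, then $\kappa^-\le\lambda_{\min}(\hat A)$ and \eqref{eq:lin2} give
\[
\kappa^-|u|^2\le u\T\hat Au\le(1+\varepsilon)D(p,q),\qquad \varepsilon:=C(\varepsilon_0+r+\delta)\le1 .
\]
Finally, $\kappa^-\le s\le c$, and $\varepsilon\sqrt{\kappa^-}\le\varepsilon\delta\le Cr$ by \eqref{eq:scales}. Lemma~\ref{lem:reweight} yields $\rho(\mu,p)\le Cr$.
\end{proof}

That a pilot accuracy of $n^{-1/4}$ controls a quadratic remainder is familiar from semiparametric inference; see \citet{CCD18}. Here this accuracy is supplied by the geometry. The bound \eqref{eq:pilot} is in the norm of $S$, and holds even when $|\hat z-\mubar|$ is of order one.

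\subsection{Level and power}

\begin{theorem}[\textbf{The profiled Hotelling test}]\label{thm:test}
There are constants $c,C,C_0>0$, depending only on $K,R_*,\alpha$, such that if $n\ge Cm$ and $s\le c$, then the test that rejects when $W_n>C_0\,nr_0^2$ has resolution
\[
Cr_0=C\Bigl(\frac{m^{1/4}}{\sqrt n}+s\Bigr)
\]
on $\cP^s$.
\end{theorem}

\begin{proof}
With probability at least $1-\alpha/2$, \eqref{eq:event} holds for both samples. Condition on such first folds, and put $\vartheta:=(B_j^1y_j)_{j=1,2}$. The vectors $Z':=Y'-\vartheta$ and $Z'':=Y''-\vartheta$ are independent. For $v\in\R^{m+1}$, the $j$th block of $Z'$ satisfies
\[
\ip v{Z_j'}=\sqrt n\,(\E_k'-\E)\bigl[w(\ip{\hat z_j}{X})\ip{\hat A_j^{-1/2}v}{X}\bigr].
\]
Each summand has $\psi_2$-norm at most $C|v|$, because $w$ is bounded and $\hat A_j\succeq cS_j$. So the normalized sum has $\psi_2$-norm at most $C|v|$ too, and likewise for $Z''$. Thus Proposition~\ref{prop:distance} applies, with
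\[
\Delta^2=n\inf_{p\in\Sp^m}\bigl(\hat r_1(p)^2+\hat r_2(p)^2\bigr).
\]
Since $\sqrt m\le nr_0^2$, with total probability at least $1-\alpha$ we have both \eqref{eq:event} and
\[
\tfrac14\Delta^2-Cnr_0^2\le W_n\le2\Delta^2+Cnr_0^2 .
\]

Work on this event. Under $H_0$, Proposition~\ref{prop:linear}(a), applied at a common mean, gives $\Delta^2\le Cnr_0^2$. So the test accepts if $C_0$ is large enough. Conversely, if the test accepts, then $\Delta^2\le Cnr_0^2$, and some $p$ satisfies $\hat r_1(p),\hat r_2(p)\le Cr_0$. We have $r_0\le n^{-1/4}+s$, so $Cr_0$ is small when $n/m$ is large and $s$ is small. Proposition~\ref{prop:linear}(b) then gives $\rho(\mu_1,\mu_2)\le Cr_0$.
\end{proof}

\begin{remark}[\textbf{Separation in geodesic distance}]\label{rem:geodesic}
Let $\mu\in\cP$ have mean $\mubar$ and $\kappa=\E[R\cot R]>0$. If $p$ is a Fr\'echet mean of $f\mu$, then \eqref{eq:global} and \eqref{eq:taylor} give
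\[
\kappa|p-\mubar|^2\le\E\bigl[(1-f)\bigl(d^2(p,X)-d^2(\mubar,X)\bigr)\bigr]\le C\|f-1\|_{L^2(\mu)}\|p-\mubar\| .
\]
For two such laws it follows that
\[
\rho(\mu_1,\mu_2)\ge c\,\min_j\frac{\kappa_j}{\sqrt{\lambda_{\max}(S_j)}}\;d(\mubar_1,\mubar_2).
\]
For the hemispherical examples after Definition~\ref{def:model}, both $\kappa$ and $\sqrt{\lambda_{\max}(S)}$ have order $m^{-1/2}$, and the modulation has order $m$. The central limit theorem assigns each sample mean an error of order $\sqrt{m/n}$. Theorem~\ref{thm:test} with $s=0$ nevertheless detects $d(\mubar_1,\mubar_2)\ge Cm^{1/4}/\sqrt n$, which tends to zero even when $m$ is a small fixed fraction of $n$.
\end{remark}

\section{Lower bounds and the curse of dimensionality beyond the hemisphere}\label{sec:lower}

Both lower bounds use the same principle. Suppose that a mixture of null distributions of the data and a mixture of alternative distributions are at total variation distance less than $1-2\alpha$. Then no test has all the corresponding error probabilities at most $\alpha$.

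\subsection{The Euclidean lower bound}

The following adapts the classical random-sign argument \citep{IS03}.

\begin{proposition}[\textbf{No test improves on the Euclidean rate}]\label{prop:lower1}
If $K\ge K_0$ and $n\ge m$, then $\rho^*_{m,n}\ge c\,m^{1/4}/\sqrt n$.
\end{proposition}

\begin{proof}
Let $r\le R_*/3$ be small, and put $\theta:=c_0m^{-1/4}n^{-1/2}$ with $c_0\le\frac12$. Consider
\[
X=\bigl(\cos r,\ m^{-1/2}\xi\sin r\bigr),\qquad \xi\in\{-1,1\}^m,
\]
where $\xi$ has independent coordinates. Let $\nu_0$ be the law of $X$ when $\E\xi=0$, and $\nu_\sigma$ its law when $\E\xi=\theta\sigma$, for $\sigma\in\{-1,1\}^m$. Hoeffding's inequality shows that these laws satisfy Definition~\ref{def:model}(ii) with an absolute constant. For any law on their support, the Fr\'echet function equals $r^2$ at $(1,0,\dots,0)$. So each Fr\'echet mean is within $r$ of some support point, and within $3r$ of all of them. In particular $\nu_0,\nu_\sigma\in\cP$.

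The $\chi^2$-divergence of $2^{-m}\sum_\sigma\nu_\sigma^{\otimes n}$ from $\nu_0^{\otimes n}$ equals
\[
4^{-m}\sum_{\sigma,\sigma'}\prod_{i=1}^m(1+\theta^2\sigma_i\sigma_i')^n-1\le\cosh(n\theta^2)^m-1\le e^{c_0^4/2}-1 .
\]
This is as small as we wish when $c_0$ is small. It remains to show that $\rho(\nu_0,\nu_\sigma)\ge c\theta\sqrt m$.

Suppose that $f_1\nu_0$ and $f_2\nu_\sigma$, with $f_j\le2$, have a common mean $p$. Put $w:=w(\ip pX)\in[1,1+Cr^2]$ and $V:=\ip\sigma\xi/\sqrt m$. Under both reweighted laws, $\E[wX]$ is a nonzero multiple of $p$. Hence $v:=\E[wV]/\E[w]$ has the same value under both, and $|v|\le C$ because $f_1\le2$. The function $\varphi:=w(V-v)$ has mean zero under both reweighted laws, and its norms in $L^2(\nu_0)$ and $L^2(\nu_\sigma)$ are bounded. Thus
\[
\Bigl|\int\varphi\,d(\nu_\sigma-\nu_0)\Bigr|\le C\bigl(\|f_1-1\|_{L^2(\nu_0)}+\|f_2-1\|_{L^2(\nu_\sigma)}\bigr).
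\]
On the other hand, $\|d\nu_\sigma/d\nu_0-1\|^2_{L^2(\nu_0)}=(1+\theta^2)^m-1\le2m\theta^2$. Writing $\varphi=(V-v)+(w-1)(V-v)$, we obtain
\[
\int\varphi\,d(\nu_\sigma-\nu_0)\ge\theta\sqrt m\,(1-Cr^2).
\]
The constants in this paragraph are absolute, so the claim follows for small $r$.
\end{proof}

\subsection{Support radius larger than \texorpdfstring{$\pi/2$}{pi/2}}

Beyond the hemisphere, the Fr\'echet function can be minimal along an entire equator. After a small perturbation, the mean can then depend on the law in an irregular way. We use this to hide exponentially many null pairs among alternatives. The mixture estimate in Step~3 is a second-moment form of the soft covering argument from information theory \citep{HV93}.

\begin{theorem}[\textbf{Curse of dimensionality for every test}]\label{thm:lower2}
Let $R_*>\pi/2$ and $K\ge K_0$. There are an absolute constant $c>0$ and a number $m_0(\alpha)$ such that, for every $m\ge m_0(\alpha)$,
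\[
\liminf_{n\to\infty}\sqrt n\,\rho^*_{m,n}\ge c\sqrt m .
\]
\end{theorem}

\begin{proof}
In this proof $c$ and $C$ are absolute, and $m$ is fixed as $n\to\infty$.

\textbf{Step 1: laws whose means lie on the equator.} Choose a small $\epsilon>0$ with $\pi/2+\arcsin\epsilon\le R_*$. Let $dU$ be the uniform probability measure on $\Sp^{m-1}$. For a polynomial $f$ with $\int f\,dU=0$ and for large $n$, let $\nu_f$ be the law of
\[
X=\bigl(\epsilon U,\ \pm\sqrt{1-\epsilon^2}\bigr),
\]
where $U$ has density $1+f/\sqrt n$ and the sign is fair and independent of $U$.

Let $q=(p\cos\beta,\sin\beta)$ with $p\in\Sp^{m-1}$ and $|\beta|\le\pi/2$, and put $t:=\ip pU$. Since $h''\ge\frac23$, the average of $d^2(q,X)$ over the sign is at least
\[
h(\epsilon t\cos\beta)+\tfrac13(1-\epsilon^2)\sin^2\beta\ge h(\epsilon t)+\tfrac14\sin^2\beta
\]
for small $\epsilon$; here we used $1-\cos\beta\le\sin^2\beta$. Therefore
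\begin{equation}\label{eq:equator}
F_{\nu_f}(q)\ge F_{\nu_f}\bigl((p,0)\bigr)+\tfrac14\sin^2\beta .
\end{equation}
All means of $\nu_f$ thus lie on the equator, which we identify with $\Sp^{m-1}$. The support is within $\pi/2+\arcsin\epsilon$ of each of them. The law $\nu_0$ is sub-Gaussian with an absolute constant, and $d\nu_f/d\nu_0\in[\frac12,\frac32]$ for large $n$. Hence $\nu_f\in\cP$ for large $n$. By rotational symmetry, $F_{\nu_0}$ is minimal exactly on the equator.

\textbf{Step 2: prescribing the Fr\'echet function on the equator.} By the Funk--Hecke and Rodrigues formulas, the operator with kernel $h(\epsilon\ip pU)$ acts on spherical harmonics of degree $k\ge1$ as a scalar $\lambda_k$, which is a positive multiple of
\[
\int_{-1}^1h^{(k)}(\epsilon t)(1-t^2)^{k+(m-3)/2}\,dt .
\]
By \eqref{eq:cm}, no $\lambda_k$ vanishes, and
\[
\lambda_1=\int h(\epsilon\ip pU)\ip pU\,dU\le-2\epsilon/m .
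\]
For $f\in L^2(dU)$, define
\[
\mathcal Cf(p):=\frac1{\sqrt m\,|\lambda_1|}\int h(\epsilon\ip pU)f(U)\,dU .
\]
This operator has the following properties.
\begin{itemize}
\item[(i)] The Fr\'echet means of $\nu_f$ are the minimizers of $\mathcal Cf$, by Step~1.
\item[(ii)] Up to an additive constant, every polynomial on $\Sp^{m-1}$ equals $\mathcal Cf$ for a polynomial $f$ of mean zero.
\item[(iii)] For $f_v(U):=\sqrt m\ip vU$, we have $\|f_v\|_{L^2}=|v|$ and $\mathcal Cf_v(p)=-\ip vp$.
\item[(iv)] $|\mathcal Cf(p)-\mathcal Cf(p')|\le C\|f\|_{L^2}|p-p'|$.
\end{itemize}
Property (iv) holds because the kernels at $p$ and $p'$ differ by at most $C\epsilon|\ip{p-p'}{U}|$, which has $L^2$-norm $C\epsilon m^{-1/2}|p-p'|$.

\textbf{Step 3: a random configuration.} Fix a small absolute constant $\gamma\in(0,\frac12]$, specified in Step~4. Put $M:=\lceil e^{m/20}\rceil$ and $\Lambda:=\sqrt{m/120}$. Draw independent uniform orthonormal pairs $(p_i,q_i)$ in $\R^m$, $1\le i\le M$. Define
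\[
\vartheta_i^\pm:=\Lambda\,(p_i\pm\gamma q_i,\ p_i)\in\R^{2m},\qquad
\mathcal L_i^\pm:=\exp\bigl(\ip{\vartheta_i^\pm}{Z}-\tfrac12|\vartheta_i^\pm|^2\bigr),
\]
where $Z$ is an independent standard Gaussian vector in $\R^{2m}$. Given $Z$, the differences $\mathcal L_i^+-\mathcal L_i^-$ are independent. They are centered, by the symmetry $q_i\mapsto-q_i$. Since $|\vartheta_i^\pm|^2\le3\Lambda^2$,
\[
\E\Bigl(\frac1M\sum_i(\mathcal L_i^+-\mathcal L_i^-)\Bigr)^2\le\frac{2e^{3\Lambda^2}}{M}\le2e^{-m/40}.
\]
The spherical cap bound $\PP(\ip{p_1}{p_2}>\frac12)\le e^{-m/8}$ \citep[Lemma~2.2]{Ball97} shows that two of the $p_i$ are at distance less than $1$ with probability at most $M^2e^{-m/8}\le4e^{-m/40}$. For $m\ge m_0(\alpha)$, we may therefore fix a configuration with
\begin{equation}\label{eq:code}
|p_i-p_j|\ge1\quad(i\ne j),\qquad
\tfrac12\,\E_Z\Bigl|\frac1M\sum_i(\mathcal L_i^+-\mathcal L_i^-)\Bigr|<1-2\alpha .
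\end{equation}

\textbf{Step 4: the hypotheses.} Let $\eta$ be a fixed smooth function on $[0,\infty)$, equal to $1$ near $0$ and to $0$ on $[\frac15,\infty)$. The summands of
\[
T_0(x):=\gamma\sum_i\eta(|x-p_i|^2)\ip{q_i}{x-p_i},\qquad x\in\R^m,
\]
have disjoint supports. Hence $\nabla T_0(p_i)=\gamma q_i$, and $\nabla^2T_0$ has operator norm at most $C\gamma$. Choose $\gamma$ so that $C\gamma\le\frac14$. Approximate $T_0$ by a polynomial in the $C^2$ norm of the closed unit ball, and correct the finitely many gradients at the $p_i$ by interpolation. This gives a polynomial $T$ such that
\[
\nabla T(p_i)=\gamma q_i\quad(1\le i\le M),\qquad \|\nabla^2T\|_{\mathrm{op}}\le\tfrac12\ \text{ on the unit ball}.
\]
By (ii), $T=\mathcal Cf_T$ on $\Sp^{m-1}$ up to a constant, for some polynomial $f_T$ of mean zero. Define
\[
\mu_{1,i}^\pm:=\nu_{\Lambda(f_T+f_{p_i\pm\gamma q_i})},\qquad \mu_{2,i}:=\nu_{\Lambda f_{p_i}} .
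\]
By (i) and (iii), their Fr\'echet means are the minimizers on $\Sp^{m-1}$ of
\[
G_i^\pm(p):=T(p)-\ip{p_i\pm\gamma q_i}{p}\qquad\text{and}\qquad G_i^0(p):=-\ip{p_i}{p},
\]
respectively. We have
\begin{equation}\label{eq:growth}
G_i^0(p)-G_i^0(p_i)=\tfrac12|p-p_i|^2,\qquad G_i^+(p)-G_i^+(p_i)\ge\tfrac14|p-p_i|^2,
\end{equation}
the second by Taylor's formula for $T$ at $p_i$. So $(\mu_{1,i}^+,\mu_{2,i})$ satisfies $H_0$, with common mean $p_i$.

\textbf{Step 5: separation of the alternatives.} We claim that, for each $i$,
\begin{equation}\label{eq:sep}
\liminf_{n\to\infty}\sqrt n\,\rho(\mu_{1,i}^-,\mu_{2,i})\ge c\Lambda .
\end{equation}
Suppose that, along a subsequence, reweightings of these two laws of size at most $x/\sqrt n$ have a common mean $p^{(n)}\in\Sp^m$. Relative to $\nu_0$, the reweighted laws have densities
\[
1+\bigl(f^{(j)}+\varphi_j^{(n)}\bigr)/\sqrt n,\qquad \|\varphi_j^{(n)}\|_{L^2(\nu_0)}\le x+o(1),
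\]
where $f^{(1)},f^{(2)}$ are the polynomials defining $\mu_{1,i}^-$ and $\mu_{2,i}$. Pass to a further subsequence along which $p^{(n)}\to p$ and $\varphi_j^{(n)}\to\varphi_j$ weakly. The two Fr\'echet functions are $F_{\nu_0}+n^{-1/2}\Psi_j^{(n)}$, where
\[
\Psi_j^{(n)}(q):=\int d^2(q,\cdot)\bigl(f^{(j)}+\varphi_j^{(n)}\bigr)\,d\nu_0 .
\]
These functions are uniformly Lipschitz and converge pointwise, hence uniformly, to limits $\Psi_j$. It follows that $p$ minimizes $F_{\nu_0}$, so it lies on the equator. For $p'$ on the equator we have $F_{\nu_0}(p')\le F_{\nu_0}(p^{(n)})$, and therefore $\Psi_j^{(n)}(p^{(n)})\le\Psi_j^{(n)}(p')$. Thus $p$ minimizes both $\Psi_1$ and $\Psi_2$ on the equator.

On the equator, $\Psi_j$ is a positive multiple of $\mathcal C(f^{(j)}+\bar\varphi_j)$, where $\bar\varphi_j$ is the average of $\varphi_j$ over the sign. By (iv), $p$ minimizes both $G_i^-+e_1$ and $G_i^0+e_2$, where $e_1$ and $e_2$ have Lipschitz constant at most $\varkappa:=Cx/\Lambda$. The second fact and \eqref{eq:growth} give $|p-p_i|\le2\varkappa$. The first shows that the spherical gradient
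\[
(I-pp\T)\bigl(\nabla T(p)-p_i+\gamma q_i\bigr)
\]
of $G_i^-$ at $p$ has norm at most $\varkappa$. This vector differs from its value $2\gamma q_i$ at $p_i$ by at most $3|p-p_i|$. Hence $2\gamma\le7\varkappa$, that is, $x\ge c\Lambda$. This proves \eqref{eq:sep}.

\textbf{Step 6: indistinguishability.} Take $\nu_{\Lambda f_T}^{\otimes n}\otimes\nu_0^{\otimes n}$ as reference law for the data. Write $\vartheta_i^\pm=(v_1,v_2)$. The likelihood ratio of the data under $(\mu_{1,i}^\pm,\mu_{2,i})$ is
\[
\prod_{l=1}^n\Bigl(1+\frac{f_{v_1}(U_{1,l})}{\sqrt n+\Lambda f_T(U_{1,l})}\Bigr)\Bigl(1+\frac{f_{v_2}(U_{2,l})}{\sqrt n}\Bigr).
\]
Under the reference law, the fractions are independent, centered, uniformly $O(n^{-1/2})$, and linear in $v_j$. By (iii), their variances are $(|v_j|^2+o(1))/n$. The central limit theorem shows that the $2M$ likelihood ratios converge jointly in distribution to $(\mathcal L_i^\pm)$. Their second moments are bounded in $n$, so they are uniformly integrable. The total variation distance between the uniform mixture of the null pairs and that of the alternatives therefore converges to the quantity in \eqref{eq:code}. It is less than $1-2\alpha$ for large $n$. Together with \eqref{eq:sep}, this proves the theorem.
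\end{proof}

\begin{remark}[\textbf{The null laws are not smeary}]
By \eqref{eq:equator} and \eqref{eq:growth}, every null law in this proof has a unique mean and a positive definite Hessian. Along the equator, for fixed $m$, this Hessian has order $n^{-1/2}$. The lower bound therefore persists if smeary laws are removed from the null hypothesis, as long as no bound is placed on the modulation.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

The lower bounds in (1) and (2) are Proposition~\ref{prop:lower1}. If $R_*\le\pi/2$, then $\cP=\cP^0$, and Theorem~\ref{thm:test} with $s=0$ gives the upper bound in (1).

For (2), take $s=1/(m-1)$, so that $\cP=\cP^s$. The inequalities $Cm\le n\le m^{5/2}$ force $m\ge C^{2/3}$, so $s\le c$ when $C$ is large. They also give
\[
s\le\frac2m\le\frac{2m^{1/4}}{\sqrt n}.
\]
Theorem~\ref{thm:test} again gives the upper bound. Part (3) combines Proposition~\ref{prop:projection} and Theorem~\ref{thm:lower2}. \qed

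\end{document}
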